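# A logarithmic Sobolev inequality for the blurred spectrum of a matrix with independent bounded entries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $A$ be a random Hermitian $n\times n$ matrix whose entries on and above the diagonal are independent, each confined to a set of diameter one. Add to every eigenvalue an independent Gaussian variable, whose variance is a sufficiently large absolute constant, and sort the result. I show that this blurred spectrum satisfies a logarithmic Sobolev inequality with an absolute constant (Theorem 5), whatever the dimension and the laws of the entries. Gaussian concentration of all Lipschitz functions and Talagrand's transport inequality hold for a wider class of noises (Theorem 4). For discrete entries some blurring is unavoidable, and the classical bounds [2, 8, 13, 14] depend on convexity, which is not needed here.

Removing the noise gives the tail $e^{-cn^2t^2}$ for the spectral measure of $A/\sqrt n$ in the Wasserstein distance, in the optimal range $t\ge C/\sqrt n$ (Corollary 7). It also gives Gaussian tails, beyond a deviation of order $\ln\ln n$, for every function of the eigenvalues which is 1-Lipschitz in the maximum norm (Corollary 6).

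The starting point is the entropy bound in terms of $V^+$ from [1]. For functions of the spectrum $V^+$ can be of order $n$. The remedy is to pass from a matrix to its neighbour through a non-Hermitian matrix, which splits every increment into two parts, each square summable at its own endpoint.

## 2 A bound on rank-one perturbations

Write $|\cdot|$ for the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis, $y^\uparrow$ for the nondecreasing rearrangement of $y\in\mathbb R^n$, and $\lambda(A)$ for the nondecreasing vector of eigenvalues of a Hermitian matrix $A$.

Call a positive probability density $p$ on $\mathbb R$ *admissible* if $-(\ln p)''\ge\kappa^{-2}$ for some $\kappa>0$, if $p$ extends to an entire function, and if

$$K=\int\frac{p^*(s)^2}{p(s)}\,ds<\infty,\qquad\text{where } p^*(s)=\max_{\zeta\in\mathbb C,\ |\zeta|\le5}|p(s+\zeta)|.$$

Every Gaussian density is admissible. So is

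$$p(s)\propto\exp(-\cosh(s/15)),\tag{1}$$

because $\operatorname{Re}\cosh((s+\zeta)/15)\ge e^{-1/3}\cos(1/3)\cosh(s/15)\ge\frac23\cosh(s/15)$ for $|\zeta|\le5$. From now on $p$ is admissible and $\xi=(\xi_1,\dots,\xi_n)$ has independent coordinates with density $p$.

For $|\zeta|<5$ analytic continuation gives $\int p(s-\zeta)\,ds=1$, and the Schwarz lemma gives $|p(s-\zeta)-p(s)|\le|\zeta|\,p^*(s)$. Therefore

$$\int\frac{|p(s-\zeta)|^2}{p(s)}\,ds=1+\int\frac{|p(s-\zeta)-p(s)|^2}{p(s)}\,ds\le e^{K|\zeta|^2}.\tag{2}$$

Let $\Phi:\mathbb R^n\to\mathbb R$ be Lipschitz and symmetric, that is, invariant under permutations of the coordinates. The function

$$H(z)=\int\Phi(y)\prod_{a=1}^np(y_a-z_a)\,dy$$

is symmetric and holomorphic where $\max_a|\operatorname{Im}z_a|<5$, and $H(x)=E\,\Phi(x+\xi)$ for real $x$. If $M$ is a complex matrix with all eigenvalues in the strip $|\operatorname{Im}z|<5$, let $h(M)$ be the value of $H$ at these eigenvalues. Then $h$ is continuous, and it is holomorphic where the eigenvalues are distinct. By Riemann's extension theorem it is holomorphic on its whole domain. Since $H(\bar z)=\overline{H(z)}$,

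$$h(M^*)=\overline{h(M)}.\tag{3}$$

By an inequality of Kahan [10], if $A$ is Hermitian and $X$ is arbitrary, the eigenvalues of $A+X$ can be listed as $\lambda(A)+\zeta$ with

$$|\zeta|\le\sqrt2\,\|X\|_{HS}.\tag{4}$$

To see this, take an orthonormal basis in which $A+X$ is upper triangular, with diagonal part $D$. Below the diagonal $A=-X$, so $\|A-D\|_{HS}^2\le2\|X\|_{HS}^2$, and the Hoffman-Wielandt inequality applies to the normal matrices $A$ and $D$.

As $3\sqrt2<5$, for $\|X\|_{HS}\le1$ and $|t|\le3$ we can expand

$$h(A+tX)=h(A)+\sum_{k\ge1}T_k(A,X)\,t^k,\qquad\text{and we set}\quad g(A,X)=\sum_{k\ge1}|T_k(A,X)|.$$

**Lemma 1** *Let $A$ be Hermitian. Let $X_\alpha=\mathbf e_{j(\alpha)}w_\alpha^*$ be a finite family of matrices with $|w_\alpha|\le1$, such that $w_\alpha\perp w_{\alpha'}$ whenever $\alpha\ne\alpha'$ and $j(\alpha)=j(\alpha')$. Then*

$$\sum_\alpha g(A,X_\alpha)^2\le C_p\,E\,|\nabla\Phi(\lambda(A)+\xi)|^2,$$

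*where $C_p$ depends only on $p$.*

**Proof.** Let $\lambda=\lambda(A)$, $\Lambda=\operatorname{diag}(\lambda)$ and $b_a=E\,[\partial_a\Phi(\lambda+\xi)^2]$. We have $\partial_aH(\lambda+\zeta)=\int\partial_a\Phi(\lambda+s)\prod_ip(s_i-\zeta_i)\,ds$. So Cauchy-Schwarz and (2) give, for $\zeta\in\mathbb C^n$ with $|\zeta|<5$,

$$|\partial_aH(\lambda+\zeta)|\le\sqrt{b_a}\;e^{K|\zeta|^2/2}.\tag{5}$$

For $x,y\in\mathbb C^n$

$$\det(\Lambda+xy^T-z)=\prod_a(\lambda_a-z)\Big(1+\sum_a\frac{x_ay_a}{\lambda_a-z}\Big),$$

so the spectrum of $\Lambda+xy^T$ depends only on the products $c_a=x_ay_a$. Given $c$ we may choose $|x_a|=|y_a|=\sqrt{|c_a|}$, and then $\|xy^T\|_{HS}=\|c\|_1$. By (4) the function $\Psi(c)=h(\Lambda+c\mathbf 1^T)$, with $\mathbf 1=(1,\dots,1)^T$, is holomorphic on a neighbourhood of $\{\|c\|_1\le3\}$.

Suppose that $\|c\|_1\le3$ and that $c$ is supported in $I\subseteq\{1,\dots,n\}$. With the above choice $xy^T$ is supported in $I\times I$. Applying (4) to this block, the eigenvalues are $\lambda+\zeta$ with $\zeta$ supported in $I$ and $|\zeta|^2\le18$. Integration of (5) along the segment from $\lambda$ to $\lambda+\zeta$ yields

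$$|\Psi(c)-\Psi(0)|\le C_0\Big(\sum_{a\in I}b_a\Big)^{1/2},\qquad C_0=\sqrt{18}\,e^{9K}.\tag{6}$$

Write the homogeneous part of degree $k\geq 1$ of $\Psi$ as $\sum_{\mathbf a}B_{\mathbf a}c_{a_1}\cdots c_{a_k}$, where $\mathbf a=(a_1,\dots,a_k)$ runs through $\{1,\dots,n\}^k$ and $B_{\mathbf a}$ is symmetric in the indices. Fix $\mathbf a$. Let $I$ be the set of indices occurring in it and $m_a$, $a\in I$, their multiplicities. The coefficient of $\prod_ac_a^{m_a}$ in $\Psi$ is $B_{\mathbf a}\,k!/\prod_am_a!$. Cauchy's estimate on the polydisc with radii $3m_a/k$, together with (6), gives

$$|B_{\mathbf a}|\le C_0\Big(\sum_{a\in I}b_a\Big)^{1/2}\,\frac{k^k}{3^k\,k!}\prod_{a\in I}\frac{m_a!}{m_a^{m_a}}\le C_0\Big(\frac e3\Big)^k\Big(\sum_{l=1}^kb_{a_l}\Big)^{1/2}.\tag{7}$$

Now let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_n$. For $X=\mathbf e_jw^*$ we have $h(A+tX)=\Psi(tc)$ with $c_a=(w^*u_a)(u_a^*\mathbf e_j)$. Hence

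$$T_k(A,X)=(w^{\otimes k})^*\,\mathbf B_k\,\mathbf e_j^{\otimes k},\qquad\mathbf B_k=\sum_{\mathbf a}B_{\mathbf a}\,(u_{a_1}u_{a_1}^*)\otimes\dots\otimes(u_{a_k}u_{a_k}^*).$$

The vectors $w_\alpha^{\otimes k}$ with $j(\alpha)=j$ are orthogonal and have norm at most one. Bessel's inequality, (7) and $\sum_a|u_a(j)|^2=1$ imply

$$\begin{aligned}\sum_{\alpha:\,j(\alpha)=j}|T_k(A,X_\alpha)|^2&\le|\mathbf B_k\mathbf e_j^{\otimes k}|^2=\sum_{\mathbf a}|B_{\mathbf a}|^2\prod_{l=1}^k|u_{a_l}(j)|^2\\&\le C_0^2\,k\Big(\frac e3\Big)^{2k}\sum_ab_a|u_a(j)|^2.\end{aligned}$$

Summation over $j$ turns the last sum into $\sum_ab_a=E\,|\nabla\Phi(\lambda+\xi)|^2$. Minkowski's inequality in $k$ then proves the lemma with $C_p=C_0^2\big(\sum_k\sqrt k\,(e/3)^k\big)^2$. ■

## 3 Background on entropy and transport

Let $f$ be a bounded measurable function on a finite product of probability spaces $(\Omega_\alpha,\mu_\alpha)$. As in [1], put

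$$E_{\beta f}[\,\cdot\,]=\frac{E[\,\cdot\;e^{\beta f}]}{E[e^{\beta f}]},\qquad S_f(\beta)=\beta E_{\beta f}[f]-\ln E[e^{\beta f}],\qquad V^+(f)=\sum_\alpha E_{y\sim\mu_\alpha}\big[(f-S_y^\alpha f)_+^2\big],$$

where $S^\alpha_y$ replaces the coordinate $\alpha$ by $y$. For $\beta>0$, formula (2) and Theorem 2 of [1] read

$$\ln E\big[e^{\beta(f-Ef)}\big]=\beta\int_0^\beta\frac{S_f(\gamma)}{\gamma^2}\,d\gamma,\tag{8}$$

$$S_f(\beta)\le\frac{\beta^2}2E_{\beta f}\big[V^+(f)\big].\tag{9}$$

The next two facts can be found in [12]. Since $p$ is uniformly log-concave, every $L$-Lipschitz $\Phi$ satisfies

$$\ln E\big[e^{\Phi(\xi)-E\Phi(\xi)}\big]\le\kappa^2L^2/2.\tag{10}$$

With $\operatorname{Ent}(U)=E[U\ln U]-E[U]\ln E[U]$, a Gaussian vector $Z\sim N(0,\tau^2I)$ satisfies

$$\operatorname{Ent}\big(e^{\Phi(Z)}\big)\le\frac{\tau^2}2E\big[|\nabla\Phi(Z)|^2e^{\Phi(Z)}\big].\tag{11}$$

Call a function $\Phi$ on a Euclidean space *regular* if $\Phi+|\cdot|^2/2$ is convex and $\Phi-|\cdot|^2/2$ is concave. By a theorem of Davis [4], a symmetric convex function of the eigenvalues is a convex function of the Hermitian matrix. So a symmetric regular function of the eigenvalues is a regular function of the matrix, for the Hilbert-Schmidt norm.

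If $\phi$ is $L$-Lipschitz on $\mathbb R^n$, its Lasry-Lions regularization [11] is

$$\Phi(x)=\sup_y\inf_z\Big(\phi(z)+\tfrac14|y-z|^2-\tfrac12|x-y|^2\Big).\tag{12}$$

It is regular and $L$-Lipschitz, it satisfies $|\Phi-\phi|\le L^2$, and it is symmetric if $\phi$ is.

Finally let $W_2$ be the quadratic Wasserstein distance and $KL$ the relative entropy. Suppose that $\rho$ is a probability measure on $\mathbb R^n$, and that under every power $\rho^m$ all bounded 1-Lipschitz functions $F$ obey $\ln E[e^{\beta(F-EF)}]\le C\beta^2$ for all real $\beta$. Then Gozlan's theorem [6] gives

$$W_2^2(\nu,\rho)\le4C\,KL(\nu,\rho)\quad\text{for all probability measures }\nu.\tag{13}$$

## 4 Inequalities for the blurred spectrum

Partition the positions on and above the diagonal into *cells*, each of which lies in a single row. A random Hermitian matrix $A$ has *independent bounded cells* if its restrictions to the cells are independent, and each takes values in a set of Euclidean diameter at most one. Nothing else is assumed about their laws, and the means may be arbitrarily large.

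If the cells are single positions this is the model of the introduction. Another example is $\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, where $M$ is rectangular with independent rows in sets of diameter one. Its nonzero eigenvalues are the nonzero singular values of $M$ and their negatives.

In the rest of the paper $A$ has independent bounded cells and $\xi$ is independent of $A$. With $\Phi$ and $h$ as in Section 2 put

$$f=h(A)=E_\xi\,\Phi(\lambda(A)+\xi),\qquad G=E_\xi\,|\nabla\Phi(\lambda(A)+\xi)|^2.$$

**Theorem 2** *If $\Phi$ is symmetric, Lipschitz and regular, then for $0<\beta\le1$*

$$S_f(\beta)\le15\,C_p\,\beta^2E_{\beta f}[G].$$

**Proof.** Let $A'$ arise from $A$ by resampling one cell $\alpha$, lying in row $j$. Then $A'-A=X_\alpha+X_\alpha^*$ with $X_\alpha=\mathbf e_jw_\alpha^*$. Here $w_\alpha^*$ lists the increments on the cell, a diagonal increment being halved, and is zero elsewhere. Thus $|w_\alpha|\le1$ and $\|A'-A\|_{HS}^2\le2$. Put $g_\alpha=g(A,X_\alpha)$ and $g_\alpha'=g(A',-X_\alpha)$.

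The matrix $A+X_\alpha$ is the adjoint of $A'-X_\alpha$. By (3), and because $h(A')$ is real,

$$h(A')-h(A)=\big(h(A+X_\alpha)-h(A)\big)-\overline{\big(h(A'-X_\alpha)-h(A')\big)}.$$

Consequently

$$|h(A')-h(A)|\le g_\alpha+g_\alpha'.\tag{14}$$

Averaging over $\xi$ preserves regularity, so $h$ is regular on the Hermitian matrices. Its derivative at $A$ in the direction $X_\alpha+X_\alpha^*$ is $2\operatorname{Re}T_1(A,X_\alpha)$, again by (3). This gives a second estimate,

$$|h(A')-h(A)|\le2g_\alpha+\tfrac12\|A'-A\|_{HS}^2\le2g_\alpha+1.\tag{15}$$

Let $D=(h(A)-h(A'))_+$. If $D>4g_\alpha$, then (15) forces $D\le2$ and (14) forces $D\le4g_\alpha'/3$. Since $\beta\le1$ and $16e^2/9<14$, in every case

$$D^2e^{\beta h(A)}\le16\,g_\alpha^2\,e^{\beta h(A)}+14\,g_\alpha'^2\,e^{\beta h(A')}.$$

The pair $(A,A')$ is exchangeable, and the exchange turns $g_\alpha'$ into $g_\alpha$. Taking expectations and summing over the cells,

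$$E\big[e^{\beta f}V^+(f)\big]\le30\,E\Big[e^{\beta f}\sum_\alpha g_\alpha^2\Big].$$

Whatever the resampled values are, the vectors $w_\alpha$ belonging to one row have disjoint supports. So Lemma 1 gives $\sum_\alpha g_\alpha^2\le C_pG$, and (9) finishes the proof. ■

The usual applications of (9) bound $V^+$ at every configuration, and for eigenvalues this fails. Let the diagonal be $(0,2,\dots,2)$, let the other entries of the first row and column be fair coins in $\{0,1\}$, and let all remaining entries vanish. When all coins are zero, each of them can lower the smallest eigenvalue by $\sqrt2-1$, so $V^+(\lambda_1)$ is of order $n$. The proof above charges such an increment to the configuration in which the coin equals one.

**Corollary 3** *If $\Phi$ is symmetric and Lipschitz, then $\operatorname{Var}(f)\le2C_pE[G]$. In particular, for Lipschitz $\varphi:\mathbb R\to\mathbb R$ and $\bar\varphi(s)=E\varphi(s+\xi_1)$,*

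$$\operatorname{Var}\big(\operatorname{tr}\bar\varphi(A)\big)\le2C_p\,E\sum_k\varphi'(\lambda_k(A)+\xi_k)^2.$$

**Proof.** Regularity was not used for (14). Insert (14) in the Efron-Stein inequality, then use exchangeability and Lemma 1. For the second statement take $\Phi(y)=\sum_k\varphi(y_k)$. ■

So the variance of a smoothed eigenvalue count is controlled by the expected number of blurred eigenvalues in the support of $\varphi'$.

Define the *blurred spectrum*

$$Y=(\lambda(A)+\xi)^\uparrow.$$

**Theorem 4** *Let $A$ have independent bounded cells, let $p$ be admissible, and put $C_p'=15C_p+\kappa^2/2+2$.*

*(i) For every 1-Lipschitz $F:\mathbb R^n\to\mathbb R$ and every real $\beta$*

$$\ln E\big[e^{\beta(F(Y)-EF(Y))}\big]\le C_p'\beta^2.$$

*(ii) The law $\rho$ of $Y$ satisfies $W_2^2(\nu,\rho)\le4C_p'\,KL(\nu,\rho)$ for all probability measures $\nu$.*

**Proof.** (i) Sorting is a contraction, so $\phi(y)=\beta F(y^\uparrow)$ is symmetric and $|\beta|$-Lipschitz. Let $\Phi$ be its regularization (12). Then $G\le\beta^2$, and (8) and Theorem 2 give

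$$\ln E\big[e^{f-Ef}\big]=\int_0^1\frac{S_f(\gamma)}{\gamma^2}\,d\gamma\le15\,C_p\beta^2.$$

Applying (10) conditionally on $A$,

$$\ln E\big[e^{\Phi(\lambda(A)+\xi)-Ef}\big]\le(15C_p+\kappa^2/2)\,\beta^2.$$

Finally $|\Phi-\phi|\le\beta^2$ implies $\beta(F(Y)-EF(Y))\le\Phi(\lambda(A)+\xi)-Ef+2\beta^2$.

(ii) Take independent copies $(A^l,\xi^l)$, $l=1,\dots,m$, with blurred spectra $Y^l$. For $R>0$ the block diagonal matrix with blocks $A^l+lRI$ has independent bounded cells. Subtract from its blurred spectrum the deterministic vector of the shifts $lR$. For each outcome the result equals $(Y^1,\dots,Y^m)$ once $R$ is large enough.

The constant in (i) depends neither on the dimension nor on the means. Letting $R\to\infty$ therefore proves the bound in (i) for all bounded 1-Lipschitz functions under $\rho^m$. Now use (13). ■

**Theorem 5** *There are absolute constants $\sigma_0$ and $C$ with the following property. Let $A$ have independent bounded cells and let $\xi\sim N(0,\sigma^2I)$ with $\sigma\ge\sigma_0$. Then for every bounded $C^1$ function $F$ on $\mathbb R^n$ with bounded gradient*

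$$\operatorname{Ent}\big(e^{F(Y)}\big)\le\Big(\frac{\sigma^2}2+C\Big)E\big[|\nabla F(Y)|^2e^{F(Y)}\big].$$

If the entries themselves satisfy a logarithmic Sobolev inequality, the spectrum inherits it by the Hoffman-Wielandt inequality, as used in [8]. One can enforce this by adding Gaussian noise to the entries [15], but noise of constant variance then moves the eigenvalues by order $\sqrt n$, the width of the whole spectrum of a Wigner matrix. In Theorem 5 a typical eigenvalue moves by a constant. The general result of [3] on Gaussian convolutions has a constant exponential in $r^2/\sigma^2$ for a measure supported in a ball of radius $r$, and for the spectrum $r$ can be of order $n$.

The passage from transport to entropy in the following proof is the argument for semiconvex functions of Gozlan, Roberto and Samson [7].

**Proof.** Let $Y_1$ be the spectrum blurred by standard normal noise and $\rho$ its law. Let $\theta$ be the absolute constant $4C_p'$ which Theorem 4 (ii) provides for this noise. Put $\sigma_0^2=1+\theta$ and $\tau^2=\sigma^2-1\ge\theta$. If $Z\sim N(0,\tau^2I)$ is independent of $Y_1$, then $(Y_1+Z)^\uparrow$ has the law of $Y$, because the coordinates of $Z$ are exchangeable.

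Let $\Phi(y)=F(y^\uparrow)$, so that $|\nabla\Phi(y)|=|\nabla F(y^\uparrow)|$ almost everywhere, and let $u(x)=\ln E[e^{\Phi(x+Z)}]$. Conditioning on $Y_1$ and using (11),

$$\operatorname{Ent}\big(e^{F(Y)}\big)\le\frac{\tau^2}2E\big[|\nabla F(Y)|^2e^{F(Y)}\big]+\operatorname{Ent}\big(e^{u(Y_1)}\big).\tag{16}$$

The function $u(x)+|x|^2/(2\tau^2)$ is the logarithm of a Laplace transform and hence convex. Therefore

$$u(x)-u(y)\le\langle\nabla u(x),x-y\rangle+\frac{|x-y|^2}{2\tau^2}.$$

Let $\nu$ be the probability measure proportional to $e^u\rho$, and write $\mathcal K=KL(\nu,\rho)$ and $J=\int|\nabla u|^2d\nu$. Integrate the last inequality against an optimal coupling of $x\sim\nu$ and $y\sim\rho$. With Jensen's inequality and Theorem 4 (ii) we get

$$\mathcal K\le\int u\,d\nu-\int u\,d\rho\le\sqrt J\,W_2(\nu,\rho)+\frac{W_2^2(\nu,\rho)}{2\tau^2}\le\sqrt{\theta J\mathcal K}+\frac{\mathcal K}2.$$

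So $\mathcal K\le4\theta J$. By Cauchy-Schwarz $|\nabla u(x)|^2e^{u(x)}\le E[|\nabla\Phi(x+Z)|^2e^{\Phi(x+Z)}]$, and thus

$$\operatorname{Ent}\big(e^{u(Y_1)}\big)\le4\theta\,E\big[|\nabla u(Y_1)|^2e^{u(Y_1)}\big]\le4\theta\,E\big[|\nabla F(Y)|^2e^{F(Y)}\big].$$

Together with (16) this proves the theorem with $C=4\theta$. ■

## 5 Removing the noise

In this section $c$ and $C$ are positive absolute constants which may change from line to line.

**Corollary 6** *Let $A$ have independent bounded cells and $\lambda=\lambda(A)$. Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz for the Euclidean norm and $L$-Lipschitz for the maximum norm, and put*

$$\delta=C\min\{\sqrt n,\ L\ln\ln(n+2)\}.$$

*Then for $t>0$*

$$\Pr\{|F(\lambda)-EF(\lambda)|>\delta+t\}\le2e^{-ct^2}.$$

**Proof.** Let $\bar F=E_\xi F(Y)$, where $p$ is either the standard normal density or (1). By Jensen's inequality $\bar F$ inherits the bound of Theorem 4 (i), so $\Pr\{|\bar F-E\bar F|>t\}\le2e^{-t^2/(4C_p')}$. Sorting is a contraction in both norms, whence

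$$|\bar F-F(\lambda)|\le\min\{E|\xi|,\ L\,E\|\xi\|_\infty\}.$$

For the normal density $E|\xi|\le\sqrt n$. For (1) the constant $K_0=E\exp(\frac12\cosh(\xi_1/15))$ is finite, and Jensen's inequality gives

$$\exp\big(\tfrac12\cosh(E\|\xi\|_\infty/15)\big)\le nK_0.$$

So $E\|\xi\|_\infty\le C\ln\ln(n+2)$. With the better of the two densities $|\bar F-F(\lambda)|\le\delta/2$, and the same bound holds for the difference of the expectations. ■

Alon, Krivelevich and Vu [2] bound the fluctuations of the $k$-th largest eigenvalue by $O(k)$, a bound treated with the entropy method in [13]. They conjecture that $k$ can be removed, and Meckes [14] obtains $O(\sqrt k)$. Corollary 6 with $F=\lambda_k$ gives a tail $2e^{-ct^2}$ for all $k$, though only for $t\ge C\ln\ln(n+2)$.

In the same range it gives this tail for every function which is 1-Lipschitz in the maximum norm, for instance the matching distance from $\lambda(A)$ to an arbitrary set of spectra. It also shows that the average of any $r$ prescribed eigenvalues deviates from its mean by more than such a $t$ with probability at most $2e^{-crt^2}$ (take $F$ to be their sum divided by $\sqrt r$).

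Let $\hat\mu=\frac1n\sum_k\delta_{\lambda_k(A)/\sqrt n}$ be the spectral measure of $A/\sqrt n$.

**Corollary 7** *If $A$ has independent bounded cells, then for $t\ge C/\sqrt n$*

$$\Pr\{W_2(\hat\mu,E\hat\mu)>t\}\le2e^{-cn^2t^2}.$$

**Proof.** The quantity $F(\lambda)=nW_2(\hat\mu,E\hat\mu)$ is a 1-Lipschitz function of $\lambda=\lambda(A)$. By Corollary 6 it suffices to show that $EF(\lambda)\le C\sqrt n$.

Use standard normal noise and let $m=EY$. By Theorem 4 (i) every coordinate of $Y$ has variance at most $C$, so

$$E|\lambda-m|^2\le2E|\xi|^2+2E|Y-m|^2\le Cn.$$

Let $\hat m$ be the empirical measure of the numbers $m_k/\sqrt n$. Coupling equal indices gives $nW_2(\hat\mu,\hat m)\le|\lambda-m|$ and $n^2W_2^2(E\hat\mu,\hat m)\le E|\lambda-m|^2$. Now apply the triangle inequality. ■

Since $W_1\le W_2$, this controls all Lipschitz test functions at once. For bounded entries Guionnet and Zeitouni [8] obtain the exponent $n^2t^2$ for one convex Lipschitz test function. They reach other test functions by approximation, at the price of a higher power of $t$. Arguments based on rank [9] need no convexity, but give only $nt^2$. Rigidity estimates [5] locate eigenvalues much more precisely, but require centered entries of comparable variances and do not reach probabilities of order $e^{-cn^2}$.

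Both the exponent and the range in Corollary 7 are of optimal order.

- *The exponent.* Let all entries be fair coins in $\{0,1\}$ and let $t$ be a small constant. With probability at least $e^{-Cn^2t^2}$ the number of ones exceeds its mean by $3tn^2$. This raises the root of the second moment of $\hat\mu$ by more than $t$, and so $W_2(\hat\mu,E\hat\mu)>t$.
- *The range.* Let $A$ be diagonal with fair coins in $\{0,1\}$, of which $N$ equal one. Then $nW_2(\hat\mu,E\hat\mu)=|N-n/2|^{1/2}$. For $t=\epsilon/\sqrt n$, with $\epsilon$ small and $n$ large, the probability in Corollary 7 is at least $e^{-C\epsilon^4n}$. For any given $c$ this exceeds $2e^{-cn^2t^2}=2e^{-c\epsilon^2n}$ if $\epsilon$ is small enough.

The second example also shows that Theorem 4 is false without noise. I do not know whether it holds for noise with compact support. That would remove the factor $\ln\ln(n+2)$ from Corollary 6, but the proof of Lemma 1 needs an analytic density.
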